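# Sharp Approximation Bounds for Reinforcement Learning Tasks with Transition-Based Discounting

Claude

*Autonomous unpublished manuscript*

## Abstract

Transition-based discounts place episodic and continuing tasks in one formalism. The known approximation bound for the temporal-difference (TD) fixed point in this formalism depends on an operator norm, which is hard to interpret and can equal one on ordinary episodic tasks. In this work, we prove a state-wise bound with no contraction hypothesis. If the squared error at each state is weighted by the mean inverse square of the number of bootstrapping stages left before termination, the total is at most $16/(1+\lambda)^2$ times the best squared error in the function class. The constant is optimal, and the bound extends to emphatic weightings, transition-based traces and convex function classes. We then determine the worst-case approximation factor up to a universal constant for every envelope on the termination time, and up to an additive constant when only its mean is bounded. Finally, we show that no estimator based on one-step transitions improves on TD(0) over any of these classes.

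## 1 Introduction

TD learning with function approximation solves a projected Bellman equation. Its solution $v$ generally differs from the best approximation $\Pi v^*$ of the value function $v^*$, and the ratio of their errors is the approximation factor. For tasks with transition-based discounts, White (2017, Theorem 1) proved that

$$\|v-v^*\|\le (1-s_D)^{-1}\,\|\Pi v^*-v^*\|\qquad\text{if } s_D<1, \tag{1}$$

where $s_D$ is the weighted norm of the linear part of the Bellman operator. This extends the constant-discount bound of Tsitsiklis and Van Roy (1997).

Several refinements are available. The factor can be reduced to $(1-s_D^2)^{-1/2}$ (Bertsekas and Tsitsiklis, 1996; Hallak et al., 2016). Sharper expressions depend on the chosen features (Yu and Bertsekas, 2010; Scherrer, 2010), and have matching lower bounds for constant discounts (Mou et al., 2020; Amortila et al., 2023). For convex function classes, van der Laan and Kallus (2025) give a bound of the form (1). These results do not say how the factor depends on the way a task terminates. The contraction bounds can also be vacuous: in episodic tasks $s_D$ may equal one. Damping then restores contraction (Bertsekas and Yu, 2009), but that qualitative fact gives no explicit factor.

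In this work, we bound the error through the termination time itself. Let $N$ be the number of steps until termination, and for a constant trace parameter let $\Lambda=\lambda+(1-\lambda)N$. We make two contributions. First, for the state weighting $d$, we prove

$$\sum_s d(s)\,\mathbb E_s[\Lambda^{-2}]\,\big(v(s)-v^*(s)\big)^2\le\frac{16}{(1+\lambda)^2}\,\|\Pi v^*-v^*\|^2 ,$$

with the best possible constant (Theorem 1). Each state is charged only for its own horizon. Second, we show that the inverse second moment is the right measure of difficulty. It gives the order of the worst-case factor for every termination envelope and every $\lambda$ (Theorem 2). We also find the exact leading constant when only the mean termination time is bounded (Theorem 3). For $\lambda=0$, all three lower bounds hold for arbitrary one-step estimators (Theorem 4).

## 2 Problem formulation

We use the task formalism of White (2017). The environment has transition probabilities $\Pr(s,a,s')$. A prediction task adds a policy $\pi$, a reward with expected value $r_\pi(s)$, and a discount $\gamma(s,a,s')\in[0,1]$. The trace parameter is $\lambda(s,a,s')\in[0,1]$. Define

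$$P(s,s')=\sum_a\pi(s,a)\Pr(s,a,s')\gamma(s,a,s').$$

Define $P_\lambda$ in the same way with the extra factor $\lambda(s,a,s')$, and let $P_{1-\lambda}=P-P_\lambda$.

### 2.1 Discounts as termination times

Follow $\pi$ from $S_0=s$, and let $\gamma_k,\lambda_k$ be the discount and trace of the $k$th transition. Given the trajectory, declare each transition $k$ terminal independently with probability $1-\gamma_k$. Let $N\ge1$ be the index of the first terminal transition, so that $\mathbb P_s(N>n)=(P^n\mathbf 1)(s)$. Set

$$\Lambda=1+\sum_{k=1}^{N-1}(1-\lambda_k),\qquad \omega(s)=\mathbb E_s[\Lambda^{-2}].$$

Since $1-\lambda_k$ is the probability of bootstrapping at step $k$ (see Yu et al., 2018), $\Lambda$ is the mean number of bootstrapping stages along the trajectory.

### 2.2 Bellman operator and weightings

The value function is $v^*=(I-P)^{-1}r_\pi$, and the Bellman operator is

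$$\mathrm Tv=(I-P_\lambda)^{-1}r_\pi+Qv,\qquad Q=(I-P_\lambda)^{-1}P_{1-\lambda}.$$

With $A=I-Q=(I-P_\lambda)^{-1}(I-P)$, we have $\mathrm Tv-v=-A(v-v^*)$. Inner products and norms are weighted by a vector $d$, and $s_D=\|Q\|$. Vector inequalities are entrywise. We assume the following throughout.

- **A1.** The state and action sets are finite, and there are at least two states.
- **A2.** $N<\infty$ almost surely from every state. Equivalently, $P$ has spectral radius below one.
- **A3.** $d>0$ and $d^\top Q\le d^\top$.
- **A4.** The function class $\mathcal F$ is nonempty, closed and convex.

Assumption A3 covers both weightings studied by White. The emphatic weighting $d^\top=(d_\mu\circ\mathbf i)^\top A^{-1}$ (Sutton et al., 2016) has $d^\top A\ge0$ for every behavior distribution $d_\mu$, interest $\mathbf i$ and trace function. In the *on-policy* case, $d$ is the stationary distribution of $\pi$ and $\lambda\in[0,1)$ is constant. Then $d^\top P\le d^\top$, so $d^\top A=d^\top(I-P)(I-\lambda P)^{-1}\ge0$. If some weights vanish, the proofs below still bound the error of any fixed point in the resulting seminorm.

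Let $\Pi$ be the projection onto $\mathcal F$, and write $\varepsilon=\|\Pi v^*-v^*\|$.

To construct an on-policy task, it suffices to give a substochastic $P$ satisfying A2 and a vector $d>0$ with $d^\top P\le d^\top$. The agent moves according to $P$ with discount one. With the remaining probability, it takes an action with discount zero and restarts from the distribution proportional to $(I-P)^\top d$. This chain is irreducible, and its stationary distribution is proportional to $d$. We call it the *episodic realization* of $(P,d)$. The normalization of $d$ never matters.

## 3 Demonstration in a chain domain

Consider a countdown on the states $1,\dots,n$, with $n\ge2$. State $j>1$ moves to $j-1$ with discount one, and state $1$ moves to $n$ with discount zero. The stationary distribution is uniform.

For $\lambda=0$, the matrix $Q=P$ maps the indicator of state $1$ to the indicator of state $2$, and $s_D=1$. Thus the strict inequality in White (2017, Lemma 1) can fail for the on-policy weighting. Both (1) and its square-root refinement are vacuous here. In contrast, $\omega(j)=j^{-2}$, so Theorem 1 will give

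$$\frac1n\sum_{j=1}^n\frac{(v(j)-v^*(j))^2}{j^2}\le16\,\varepsilon^2 .$$

The approximation factor is therefore at most $4n$, and the guarantee is much stronger near termination.

The same theorem covers a constant discount $\gamma_c<1$. Put $t=1-\lambda$. On the event $N\le\lceil1/t\rceil$ we have $\Lambda\le2$, and this event has probability at least

$$1-e^{-(1-\gamma_c)/t}\ge\frac{1-\gamma_c}{2-\gamma_c-\lambda}\ge\frac{1-\gamma_c}{2(1-\gamma_c\lambda)}.$$

Hence $\omega\ge(1-\gamma_c)/(8(1-\gamma_c\lambda))$. The resulting factor has order $\sqrt{(1-\gamma_c\lambda)/(1-\gamma_c)}$, as in the classical square-root bound.

## 4 Theoretical properties

### 4.1 Approximation bound

We first prove a state-wise contraction inequality for a damped Bellman operator. Set

$$\lambda_0=\min_{s,a,s'}\lambda(s,a,s'),\qquad \tau=\frac{1+\lambda_0}2 .$$

The link between TD and squared differences along a trajectory is known (Ollivier, 2018; Liu and Olshevsky, 2021). Our argument combines this idea with a version of Hardy's inequality that accounts for the trace. It uses a potential function, in the manner of Burkholder (1984).

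On the set $\mathcal K=\{(b,y):b>0\}\cup\{(0,0)\}$, and for $z\in\mathbb R$, define

$$V(b,y)=\tau y^2+\frac{\tau^2y^2}{2b},\qquad V(0,0)=0,$$

$$\psi(b,y,z)=z^2-\big((1-\tau)z+\tau y\big)^2-\frac{\tau^2z^2}{4(b+1)^2}.$$

**Lemma 1.** *For $(b,y)\in\mathcal K$, $z\in\mathbb R$ and $0\le t\le1-\lambda_0$,*

$$V(b,y)+\psi(b,y,z)\ge0,\qquad V\big(b+t,\;y+t(z-y)\big)\le V(b,y)+t\,\psi(b,y,z).$$

*Proof.* By convexity, $((1-\tau)z+\tau y)^2\le(1-\tau)z^2+\tau y^2$. Therefore $V+\psi\ge(\tau-\tau^2/4)z^2\ge0$.

For the second claim we may assume $t>0$. Put $\delta=z-y$ and $\beta=\delta-y/b$, with $\beta=0$ if $b=0$. In both cases $z=(b+1)\delta-b\beta$. Expanding gives

$$\frac{V(b+t,y+t\delta)-V(b,y)}t=2\tau y\delta+\tau t\delta^2+\frac{\tau^2}2\Big(\delta^2-\frac b{b+t}\beta^2\Big),$$

$$\psi(b,y,z)=2\tau y\delta+\tau(2-\tau)\delta^2-\frac{\tau^2}4\Big(\delta-\frac b{b+1}\beta\Big)^2 .$$

Since $t\le2-2\tau$, we have $2-\tau-t\ge\tau$. The second expression minus the first is thus at least

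$$\frac{\tau^2}4\left[2\delta^2+\frac{2b}{b+t}\beta^2-\Big(\delta-\frac b{b+1}\beta\Big)^2\right].$$

This is nonnegative because $b/(b+t)\ge(b/(b+1))^2$. ∎

**Lemma 2.** *For every vector $e$,*

$$\|e-\tau Ae\|^2\le\|e\|^2-\frac{\tau^2}4\sum_s d(s)\,\omega(s)\,e(s)^2 .$$

*Proof.* Along a trajectory, let $t_j=1-\lambda_j$. Starting from $(B_{N-1},Y_{N-1})=(0,0)$, define backwards

$$B_{j-1}=B_j+t_j,\qquad Y_{j-1}=Y_j+t_j\big(e(S_j)-Y_j\big),\qquad 1\le j<N.$$

Then $B_0+1=\Lambda$. By induction, $|Y_j|\le\|e\|_\infty\min(1,B_j)$, so these pairs lie in $\mathcal K$ and all expectations below are finite. Conditioning on the first transition shows that $y(s)=\mathbb E_sY_0$ satisfies $y=P_\lambda y+P_{1-\lambda}e$. Hence $y=Qe$.

Let $U(s)=\mathbb E_sV(B_0,Y_0)$ and $q(s)=\mathbb E_s\psi(B_0,Y_0,e(s))$. Lemma 1 gives $U+q\ge0$. If $N=1$, then $V(B_0,Y_0)=0$. If $N>1$, Lemma 1 gives

$$V(B_0,Y_0)\le V(B_1,Y_1)+t_1\,\psi(B_1,Y_1,e(S_1)).$$

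By the Markov property, $U\le PU+P_{1-\lambda}q$, which is the same as $(I-P_\lambda)U\le P_{1-\lambda}(U+q)$. The matrix $(I-P_\lambda)^{-1}$ is nonnegative, so $U\le Q(U+q)$. By A3,

$$d^\top U\le d^\top Q(U+q)\le d^\top(U+q).$$

Thus $d^\top q\ge0$. Finally, Jensen's inequality and $\mathbb E_sY_0=(Qe)(s)$ give

$$q(s)\le e(s)^2-(e-\tau Ae)(s)^2-\frac{\tau^2}4\,\omega(s)e(s)^2 .$$

Summing against $d$ proves the claim. ∎

By Lemma 2, $\langle e,Ae\rangle>0$ for $e\ne0$. We may therefore define

$$\chi(e)=\frac{\langle e,Ae\rangle}{\|Ae\|},\qquad \chi(0)=0,\qquad \alpha=\sup_{e\ne0}\frac{\|e\|}{\chi(e)} .$$

The number $1/\alpha$ is the cosine of the operator angle of $A$ (Gustafson, 1968). Maximizing a quadratic in $\sigma$ shows that

$$\|e\|^2-\|e-\sigma Ae\|^2\le\chi(e)^2\qquad\text{for all }\sigma\in\mathbb R. \tag{2}$$

The next lemma is a Céa-type estimate, based on the variational form of the projected equation (Bertsekas, 2011), together with its converse.

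**Lemma 3.** *The equation $v=\Pi\mathrm Tv$ has a unique solution, and $\chi(v-v^*)\le\varepsilon$. Conversely, for each $e\ne0$ there are a reward and a single feature $x\ne0$, with $x\perp Ae$, such that $\mathcal F=\operatorname{span}(x)$ gives $v^*=e$, $v=0$ and $\varepsilon=\chi(e)$.*

*Proof.* Since $\omega>0$, Lemma 2 gives $\|I-\tau A\|<1$. The map $v\mapsto\Pi(v+\tau(\mathrm Tv-v))$ is therefore a contraction on $\mathcal F$. Its fixed points, like those of $\Pi\mathrm T$, are exactly the $v\in\mathcal F$ satisfying

$$\langle\mathrm Tv-v,\,f-v\rangle\le0\qquad\text{for all }f\in\mathcal F.$$

This proves existence and uniqueness. Taking $f=\Pi v^*$ and $e=v-v^*$ gives $\langle Ae,e\rangle\le\langle Ae,\Pi v^*-v^*\rangle\le\varepsilon\|Ae\|$.

For the converse, set $r_\pi=(I-P)e$, and let $x$ be the component of $e$ orthogonal to $Ae$. If that component vanishes, take any nonzero $x\perp Ae$. Then $\mathrm T0=Ae\perp x$, so $v=0$. The distance from $e$ to $\operatorname{span}(x)$ is $\chi(e)$. ∎

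For given dynamics, discount, trace and weighting, $\alpha$ is thus the exact worst-case approximation factor over rewards and function classes. When $s_D<1$, taking $\sigma=1$ in (2) gives $\alpha^2\le(1-s_D^2)^{-1}\le(1-s_D)^{-1}$. So the factor in (1) is always at least the square of the true one.

**Theorem 1.** *Under A1–A4, the unique solution of $v=\Pi\mathrm Tv$ satisfies*

$$\sum_s d(s)\,\mathbb E_s[\Lambda^{-2}]\,\big(v(s)-v^*(s)\big)^2\le\frac{16}{(1+\lambda_0)^2}\,\|\Pi v^*-v^*\|^2. \tag{3}$$

*For every constant $\lambda\in[0,1)$, the constant cannot be reduced, even for on-policy tasks with one feature.*

*Proof.* Let $e=v-v^*$. Lemma 2, inequality (2) and Lemma 3 give

$$\frac{\tau^2}4\sum_sd(s)\omega(s)e(s)^2\le\|e\|^2-\|e-\tau Ae\|^2\le\chi(e)^2\le\varepsilon^2 ,$$

which is (3).

For sharpness, let $\lambda$ be constant and write $u_\pm=u\pm Pu$ for any vector $u$. The vector $e=(I-\lambda P)u$ satisfies

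$$e=\tfrac{1-\lambda}2\,u_++\tfrac{1+\lambda}2\,u_-,\qquad Ae=u_-,\qquad \langle u_+,u_-\rangle=\|u\|^2-\|Pu\|^2. \tag{4}$$

In the countdown of Section 3, take $u(j)=f(j/n)$, where $f\ne0$ is smooth and compactly supported in $(0,1)$. Then $\|u\|=\|Pu\|$, so $\chi(e)=\frac{1+\lambda}2\|u_-\|$. Also $\omega(j)=(\lambda+(1-\lambda)j)^{-2}$. As $n\to\infty$, Riemann sums give

$$\frac{\sum_jd(j)\omega(j)e(j)^2}{\chi(e)^2}\longrightarrow\frac4{(1+\lambda)^2}\cdot\frac{\int_0^1f(\xi)^2\xi^{-2}\,d\xi}{\int_0^1f'(\xi)^2\,d\xi}.$$

The supremum of the last quotient over such $f$ is $4$, the best constant in Hardy's inequality (Hardy et al., 1952). By Lemma 3, each $e$ is realized by a reward and a single feature. ∎

By Jensen's inequality, (3) also holds with $\mathbb E_s[\Lambda^{-2}]$ replaced by $(\mathbb E_s\Lambda)^{-2}$. That replacement can lose a great deal, as we show next.

### 4.2 Optimality properties of TD algorithms

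In this subsection all tasks are on-policy, and $\lambda\in[0,1)$ is constant.

**Worst case for a given termination law.** A *termination envelope* is a random positive integer $N_*$ whose tail $\bar F(n)=\mathbb P(N_*>n)$ satisfies $\bar F(m+n)\le\bar F(m)\bar F(n)$. Let $\mathcal C(N_*)$ be the class of tasks with $\mathbb P_s(N>n)\le\bar F(n)$ for all $s$ and $n$. Every task has a tightest envelope, because $\max_s\mathbb P_s(N>n)=\|P^n\|_\infty$ is submultiplicative.

**Theorem 2.** *There is a universal constant $c_0>0$ such that, for every termination envelope $N_*$ and every $\lambda\in[0,1)$,*

$$\frac{c_0}{\sqrt J}\le\sup_{\mathcal C(N_*)}\alpha\le\frac4{(1+\lambda)\sqrt J},\qquad\text{where } J=\mathbb E\big[(\lambda+(1-\lambda)N_*)^{-2}\big].$$

The upper bound follows from Theorem 1, since stochastic domination gives $\omega(s)\ge J$. Appendix A proves the lower bound, using a task in which termination is announced a random number of steps in advance.

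For $\lambda=0$, summation by parts gives $J\asymp\sum_{n\ge1}\mathbb P(N_*\le n)/n^3$, which yields Table 1. Every envelope in the table has mean of order $H$. The factor is governed by the probability of early termination.

| Tail $\bar F(n)$ | Order of the worst-case factor |
|---|---|
| $(1-1/H)^n$, as for a constant discount | $\sqrt H$ |
| $(1-n/H)_+$, as for a uniformly random time limit | $\sqrt H$ |
| $\exp(-(n/H)^\beta)$, fixed $1\le\beta<2$ | $H^{\beta/2}$ |
| $\exp(-(n/H)^2)$ | $H/\sqrt{\log H}$ |
| $\exp(-(n/H)^\beta)$, fixed $\beta>2$ | $H$ |
| $\mathbf 1\{n<H\}$, as for a fixed time limit | $H$ |

*Table 1: Worst-case approximation factor of TD(0) as $H\to\infty$.*

**Worst case for a given mean horizon.** For $H\ge1$, let $\mathcal C_H$ be the class of tasks with $\mathbb E_sN\le H$ for all $s$. For this class we can identify the leading constant. Let

$$\kappa=\frac\pi3+\frac{\sqrt3}2=1.913\ldots,\qquad G=\frac{2H}\kappa\cdot\frac{1-\lambda}{1+\lambda}.$$

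**Theorem 3.** *There is a universal constant $C$ such that, for all $H\ge1$ and $\lambda\in[0,1)$,*

$$G-C\le\sup_{\mathcal C_H}\alpha\le\sqrt{1+(G+1/\kappa)^2}.$$

The proof is in Appendix B. The tasks that give the lower bound consist of a geometric waiting phase followed by a countdown.

**Optimality among one-step estimators.** Following the aliased, infinite-sample model of Amortila et al. (2023), a *one-step estimator* is any map from the stationary law of

$$\big(x(S_0),\,R_1,\,\gamma_1,\,x(S_1)\big)$$

to a weight vector $w$. Here $x$ is the feature map, $\mathcal F$ is its span, and the estimate is $\hat v(s)=x(s)^\top w$. TD(0) is one such estimator.

**Theorem 4.** *Let $\lambda=0$, and let $\mathcal C$ be any of the classes $\mathcal C(N_*)$ or $\mathcal C_H$. If a one-step estimator satisfies $\|\hat v-v^*\|\le K\varepsilon$ for all tasks in $\mathcal C$ and all features, then $K\ge\sup_{\mathcal C}\alpha$. Moreover, no one-step estimator satisfies (3) on all on-policy tasks with a constant below $16$.*

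Thus TD(0) is exactly minimax on each class. The proof is in Appendix C.

## 5 Discussion and conclusion

We have replaced the contraction modulus in (1) by a statistic of the termination time. The results are 1) a state-wise bound with the optimal constant, for on-policy and emphatic weightings; 2) the order of the worst-case factor for every termination envelope; 3) its leading constant under a bound on the mean horizon; and 4) the exact minimax optimality of TD(0) among one-step estimators on these classes.

The lower bounds are worst-case statements. On a particular task with $s_D<1$, the factor $(1-s_D^2)^{-1/2}$ or a feature-dependent bound may be smaller than the factor implied by (3). Theorem 4 does not apply to estimators that see whole episodes, for which Monte Carlo regression has factor one. All results concern the limiting solution and leave sampling error aside.

## A Proof of the lower bound in Theorem 2

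The symbols $\lesssim$ and $\gtrsim$ hide universal constants. Put $t=1-\lambda$ and $F=1-\bar F$, and let $M$ be the least integer with $\bar F(M)<1/2$. Then $J\ge\frac12(1+tM)^{-2}$. If $tM\le2$, then $J\ge1/18$ and the claim follows from $\alpha\ge1$. So assume $tM>2$. Then $M\ge3$ and

$$(tM)^{-2}\lesssim J. \tag{5}$$

**Part 1: the task.** For $1\le n<M$ let $\Phi(n)=-\log\bar F(n)$, so that $\Phi(n)\le\min(\log2,\,2F(n))$. For $n\ge1$ define the nondecreasing sequence

$$\varrho(n)=\max\{\Phi(j)/j:\ 1\le j\le\min(n,M-1)\}.$$

For $j\le n<M$, submultiplicativity gives $\Phi(n)\ge\lfloor n/j\rfloor\Phi(j)\ge n\Phi(j)/(2j)$. Therefore

$$\varrho(n)\le\frac{4F(n)}n\quad(n<M),\qquad\varrho(n)\le\frac{2\log2}{M-1}\quad(n\ge1). \tag{6}$$

Let $n_0=\lceil1/t\rceil$. Take independent delays $Z_1,\dots,Z_{M-1}\in\{0,1,\dots\}\cup\{\infty\}$ with

$$\mathbb P(Z_i>z)=\exp\big(-2\varrho(2z+n_0)\big),\qquad z=0,1,\dots$$

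They have finite support, because $\varrho$ is eventually constant. An episode lasts $L=\min\{M,\min_i(i+Z_i)\}$ steps, and its state at time $j<L$ is $S_j=(Z_1,\dots,Z_j)$. This defines $P$ on a finite tree. Let $d(s)$ be the probability that the episode visits $s$. Add an isolated state $o$ of weight one that terminates immediately, and take the episodic realization.

From a state at time $j$, the event $N>n$ requires $j+n<M$ and $Z_{j+i}>n-i$ for $1\le i\le n$. For $1\le n<M$, its probability is therefore at most

$$\exp\Big(-2\sum_{z=0}^{n-1}\varrho(2z+n_0)\Big)\le e^{-n\varrho(n)}\le\bar F(n).$$

Here we used that at least $n/2$ of the indices $z$ have $2z+n_0\ge n$. For $n\ge M$ the probability is zero. So the task lies in $\mathcal C(N_*)$.

**Part 2: a slowly varying vector.** For $j\in\mathbb Z$, define a tent and a family of ramps by

$$g^0_j=\frac{(\min(j,M-j))_+}M,\qquad g^i_j=\min\Big\{1,\frac{(i+Z_i-j)_+}{Z_i+1}\Big\}\quad(1\le i<M),$$

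with $g^i\equiv1$ if $Z_i=\infty$. Let $g_j=\min_{0\le i<M}g^i_j$. This vanishes for $j\le0$ and for $j\ge L$. Since $g_j^i=1$ for $i>j\ge0$, it depends only on $Z_1,\dots,Z_j$. We may therefore define $e(S_j)=g_j$ and $e(o)=0$.

By (6), all delays are infinite with probability at least $1/16$. Hence

$$\|e\|^2=\mathbb E\sum_jg_j^2\ge\frac1{16}\sum_j(g^0_j)^2\gtrsim M .$$

We have $Q=\sum_{k\ge1}t\lambda^{k-1}P^k$ and $\langle e,P^ke\rangle=\mathbb E\sum_jg_jg_{j+k}$. Thus

$$2\langle e,Ae\rangle=\mathbb E\,\mathcal E(g),\qquad\text{where }\ \mathcal E(f)=\sum_{k\ge1}t\lambda^{k-1}\sum_{j\in\mathbb Z}(f_j-f_{j+k})^2 .$$

An increment of a minimum is bounded in absolute value by the largest absolute increment of its terms, so $\mathcal E(g)\le\sum_i\mathcal E(g^i)$. The geometric weights $t\lambda^{k-1}$ have mean $1/t$ and second moment at most $2/t^2$.

For the tent, Cauchy–Schwarz bounds the inner sum by $k^2/M$. So $\mathcal E(g^0)\le2/(t^2M)\lesssim MJ$ by (5).

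For a ramp with $Z_i<\infty$, the $k$-step decrements sum to $k$, and each is at most $\min(1,k/(Z_i+1))$. Therefore

$$\mathcal E(g^i)\le\min\Big\{\frac1t,\frac2{t^2(Z_i+1)}\Big\}\le\frac3{t(1+tZ_i)}\le3\sum_{z\ge Z_i}\frac1{(1+tz)^2}.$$

Now use $\mathbb P(Z_i\le z)\le2\varrho(2z+n_0)$, the inequality $t(2z+n_0)\le2(1+tz)$, and (6):

$$\begin{aligned}\mathbb E\,\mathcal E(g^i)&\lesssim\frac1{t^2}\sum_{n\ge n_0}\frac{\varrho(n)}{n^2}\lesssim\frac1{t^2}\sum_{n\ge n_0}\frac{F(n)}{n^3}+\frac1{(tM)^2}\\&\lesssim\mathbb E\big[(t\max(N_*,n_0))^{-2}\big]+\frac1{(tM)^2}\lesssim J .\end{aligned}$$

The last step uses (5) and $t\max(N_*,n_0)\ge(\lambda+tN_*)/2$. Summing over $i$ gives $\langle e,Ae\rangle\lesssim MJ\lesssim J\|e\|^2$.

**Part 3: the factor.** Rescale so that $\|e\|=1$, and let $a=\langle e,Ae\rangle\lesssim J$. Put $e'=e+\sqrt a\,\mathbf 1_o$. The row and column of $Q$ at $o$ vanish, so $\langle e',Ae'\rangle=2a$ and $\|Ae'\|\ge\sqrt a$. Hence $\chi(e')\le2\sqrt a$ while $\|e'\|\ge1$. This gives $\alpha\ge1/(2\sqrt a)\gtrsim J^{-1/2}$. ∎

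## B Proof of Theorem 3

**Part 1: upper bound.** Define $\zeta(w)=-\cot w$ on $(0,\pi/3]$, and extend it to $[\pi/3,\kappa]$ along its tangent line. That line has slope $4/3$ and runs from $-1/\sqrt3$ to $1/\sqrt3$. So $\zeta$ is concave and continuously differentiable, and

$$\zeta'\ge1+\zeta^2,\qquad\zeta(w)>-1/w .$$

The second inequality follows from $\cot w<1/w$ on the first interval, and from $\zeta'>1/w^2$ on the second. Set

$$c=\frac{1+\lambda}{2(1-\lambda)},\qquad\eta=\frac{c\kappa}{H+c},\qquad g(b)=1+\eta\,\zeta\Big(\frac{\kappa(b+c)}{H+c}\Big)\quad(0\le b\le H).$$

Then $g$ is concave, $g(b)>1-c/(b+c)\ge0$, and $cg'\ge\eta^2+(g-1)^2$. In particular, $W(b,y)=y^2/g(b)$ is nonnegative and jointly convex, with $W(0,0)=0$.

Fix a task in $\mathcal C_H$ and a vector $e$. Let $h(s)=\mathbb E_sN\in[1,H]$, so that $Ph=h-\mathbf 1$. Let $u=(1-\lambda)(I-\lambda P)^{-1}e$ and $z=e-\tau Ae$. Rescaling (4) gives

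$$z=\tfrac12u_+,\qquad e=z+c\,u_- .$$

Fix a state and omit it from the notation. For $\xi\in[0,1]$, put $Y=Pu+\xi u_-$ and $b=h-1+\xi$. Then

$$\begin{aligned}c\,\frac{d}{d\xi}W(b,Y)&=\frac{2cYu_-}g-\frac{cg'Y^2}{g^2}\\&\le2(Y+cu_-)\frac Yg-(1+\eta^2)\frac{Y^2}{g^2}-Y^2\\&\le\frac{(Y+cu_-)^2}{1+\eta^2}-Y^2 .\end{aligned}$$

The integrals of $(Y+cu_-)^2$ and $Y^2$ over $[0,1]$ are $e^2+u_-^2/12$ and $z^2+u_-^2/12$. So at every state,

$$c\,\big[W(h,u)-W(Ph,Pu)\big]\le\frac{e^2}{1+\eta^2}-z^2 .$$

Jensen's inequality, with the missing mass of $P$ placed at $(0,0)$, gives $W(Ph,Pu)\le P[W(h,u)]$. Since $d^\top P\le d^\top$, the left side has a nonnegative $d$-weighted sum. Thus $\|z\|^2\le\|e\|^2/(1+\eta^2)$, and (2) gives $\alpha^2\le1+\eta^{-2}$. Finally, $1/\eta=G+1/\kappa$.

**Part 2: lower bound.** We may assume that $H$ is large, since bounded $H$ is absorbed into $C$. Put

$$\ell=\Big\lfloor\frac{\pi H}{3\kappa}\Big\rfloor,\qquad\vartheta=\frac\pi{3\ell},\qquad p=1-\frac1{H-\ell}.$$

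Then $1/\vartheta=H/\kappa+O(1)$ and $(1-p)/p=2\vartheta/\sqrt3+O(\vartheta^2)$.

Take waiting states $w_0,\dots,w_m$ and countdown states $(j,i)$, for $1\le j\le m$ and $1\le i\le\ell$. Episodes start at $w_0$. For $j<m$, state $w_j$ moves to $w_{j+1}$ with probability $p$, and to $(j+1,\ell)$ otherwise. State $(j,i)$ moves to $(j,i-1)$ if $i>1$. The states $(j,1)$ and $w_m$ terminate. Since $1+pH+(1-p)\ell=H$, backward induction shows that the task lies in $\mathcal C_H$. Its weights are $d(w_j)=p^j$ and $d(j,i)=p^{j-1}(1-p)$.

Let $f_i=\frac2{\sqrt3}\sin(i\vartheta)$, so that $f_0=0$ and $f_\ell=1$. Define $u(w_j)=p^{-j/2}$ and $u(j,i)=p^{-j/2}f_i$. Each of the $m$ stages contributes equally to the norms, and $w_m$ contributes one. Hence

$$\|u_\pm\|^2=m\Sigma_\pm+1,\qquad\Sigma_\pm=(1\pm p^{-1/2})^2+\frac{1-p}p\sum_{i=1}^\ell(f_i\pm f_{i-1})^2,$$

$$\langle u_+,u_-\rangle=m\Big(1-\frac1p+\frac{1-p}p\Big)+1=1 .$$

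Let $\sigma=\frac23+\frac{4\pi}{9\sqrt3}$. Riemann sums give

$$\Sigma_+=4+\frac{32}{3\sqrt3}\int_0^{\pi/3}\sin^2\xi\,d\xi+O(\vartheta)=4\sigma+O(\vartheta),$$

$$\frac{\Sigma_-}{\vartheta^2}=\frac13+\frac8{3\sqrt3}\int_0^{\pi/3}\cos^2\xi\,d\xi+O(\vartheta)=\sigma+O(\vartheta).$$

Take $e=(I-\lambda P)u$ and let $m\to\infty$. By (4),

$$\frac{\|e\|^2}{\chi(e)^2}\longrightarrow1+\Big(\frac{1-\lambda}{1+\lambda}\Big)^2\frac{\Sigma_+}{\Sigma_-}.$$

We have $\sqrt{\Sigma_+/\Sigma_-}=2/\vartheta+O(1)=2H/\kappa+O(1)$, with an error independent of $\lambda$. The lower bound follows. ∎

## C Proof of Theorem 4

As in Amortila et al. (2023), we construct two tasks with the same observations, one of which is realizable. The additional step is to obtain such a pair from an arbitrary task, by mixing rescaled copies of it.

Fix an on-policy pair $(P,d)$ and a vector $e\ne0$. Here $A=I-P$. Multiplying $P$ by a number slightly below one preserves $d^\top P\le d^\top$ and membership in each class, and changes $\omega$ and $\chi(e)$ arbitrarily little. We may therefore assume $(P\mathbf 1)(s)<1$ for all $s$.

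Let $r=Ae$. By Lemma 3, there is a nonzero vector orthogonal to $r$ whose span is at distance $\chi(e)>0$ from $e$. Approximate it by a vector $\phi$ with entries $\pm\theta^{k(s)}$, where $\theta>1$ and $k(s)\in\mathbb Z$. Such vectors are dense as $\theta$ varies. So we can make $\langle r,\phi\rangle/\|\phi\|$ arbitrarily small, and the distance from $e$ to $\operatorname{span}(\phi)$ arbitrarily close to $\chi(e)$.

**Part 1: a reward with zero mean given the feature.** Take disjoint copies of $P$ indexed by $(\sigma,j)\in\{\pm1\}\times\{1,\dots,m\}$. Give state $(\sigma,j,s)$ the weight $d(s)\theta^{-2j}/(2m)$, and use the episodic realization. The law of $N$ from each copy of $s$ is unchanged, so the new task belongs to the same classes.

Lift any vector $f$ to $\tilde f(\sigma,j,s)=\sigma\theta^jf(s)$. This map commutes with $P$, and it preserves inner products and $\omega$-weighted norms. Use the single feature $x=\tilde\phi$, and let $\bar r$ be the stationary conditional mean of $\tilde r$ given $x$.

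A level set $\{x=\theta^l\}$ or $\{x=-\theta^l\}$ contains exactly one copy of each $s$ with $1\le l-k(s)\le m$, and no other states. That copy has weight $d(s)\phi(s)^2\theta^{-2l}/(2m)$, and on it $\tilde r=x\,r(s)/\phi(s)$. On a level set that contains a copy of every state, it follows that

$$\bar r=x\,\frac{\langle r,\phi\rangle}{\|\phi\|^2}.$$

The number of other nonempty level sets is bounded independently of $m$. By Jensen's inequality, each contributes at most $\|r\|^2/(2m)$ to $\|\bar r\|^2$. For fixed $\phi$, therefore,

$$\|\bar r\|^2\le\frac{\langle r,\phi\rangle^2}{\|\phi\|^2}+O(1/m).$$

This is arbitrarily small if we choose first $\phi$ and then $m$.

The reward $r_1=\tilde r-\bar r$ has conditional mean zero given $x$. Its value function is $v_1=\tilde e-(I-P)^{-1}\bar r$. The norm of $(I-P)^{-1}$ on the union of the copies equals its norm on one copy, so $v_1$ is arbitrarily close to $\tilde e$. Consequently, the approximation error of $v_1$ in $\operatorname{span}(x)$ is arbitrarily close to $\chi(e)$.

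**Part 2: two indistinguishable tasks.** Both tasks use these dynamics and pay rewards only on terminal transitions. In the first task, termination from a state $s$ of the enlarged chain pays $r_1(s)/(1-(P\mathbf 1)(s))$. Its value function is $v_1$.

In the second task, termination from $s$ pays an independent draw from the first task's stationary reward law, conditioned on termination and on $x(S_0)=x(s)$. This law has finite support, so it can be implemented with finitely many actions. Its mean is zero, because $r_1$ has conditional mean zero given $x$. The second task therefore has $v^*=0$ and $\varepsilon=0$.

In both tasks, the restart state is independent of the preceding state and reward. So the two laws of $(x(S_0),R_1,\gamma_1,x(S_1))$ coincide. An estimator satisfying either kind of guarantee in Theorem 4 must output $w=0$ on the second task. It then outputs $w=0$ on the first, where its error is $-v_1$.

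Its error ratio on the first task is thus arbitrarily close to $\|e\|/\chi(e)$, and its $\omega$-weighted squared ratio is arbitrarily close to $\sum_sd(s)\omega(s)e(s)^2/\chi(e)^2$. Taking the supremum of the former over $e$ and over $\mathcal C$ gives $K\ge\sup_{\mathcal C}\alpha$. Applying the latter to the countdowns in the proof of Theorem 1 gives the constant $16$. ∎
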